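# The size of the Pareto front of a linear bilevel multiobjective programming problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many connected components the Pareto front of a linear bilevel multiobjective programming problem can have. Consider optimistic problems with a compact constraint region, $d$ variables, $p$ constraints and $q$ upper level objectives. For $p\ge d\ge 40$ and $q\ge2$, the largest number of components is $(2p/d)^{\Theta(d\min\{d,q\})}$. In terms of $N=d+p+q$ it is $2^{\Theta(N^2)}$, although the constraint region has at most $2^N$ faces. The lower bound needs only a scalar lower level problem with a unique solution. For fixed $q\ge2$ and $d\ge 2q+2$, the exponent of $p$ is $(q-1)\lfloor d/2\rfloor$ up to an additive error of $q(q-1)$. For a fixed number $k\ge2$ of levels, the maximum is $2^{\Theta(N^k)}$. An algorithm is given that computes the whole bilevel front in time $2^{O(N^2)}$ times a polynomial in the input length. Under the exponential time hypothesis, the quadratic exponent is needed even to decide whether weighted sums yield the whole front.

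**Keywords:** linear bilevel multiobjective programming; Pareto front; connected components; weighted sum; exact algorithm

## 1 Introduction

In bilevel programming, a leader optimizes over the optimal responses of a follower [1]. When the leader has several objectives, the object to be computed is a Pareto front [2]. This paper concerns the linear bilevel multiobjective programming (LBMP) problem, in which all objectives and constraints are linear.

Exact methods for this problem rest on its finite structure. Calvete and Galé [3] prove existence results and study scalarizations of the upper level. In [4] they show that the feasible region is a union of faces of the constraint region, also for a multiobjective follower. Alves, Dempe and Júdice [5] compute fronts with two leader objectives through a mixed binary reformulation. Lv and Wan [6] allow several objectives at both levels and penalize the duality gap of the follower. They look for Pareto optimal solutions at vertices, and for given leader weights they solve a sequence of linear programs. They also propose to recover the whole front from the penalized problem, but leave the method unspecified.

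Let $N$ be the total number of variables, constraints and leader objectives. There are only $2^{O(N)}$ vertices, faces and complementarity patterns, so one might expect a description of the front of that size. This is true with one level, where the efficient set is a connected union of faces [7], possibly exponentially many [8, 9].

For two levels, the known complexity results mainly concern a scalar leader. The problem is strongly NP-hard [10], and Sugishita and Carvalho [11] prove NP-hardness with one leader variable. Buchheim and Duer [12] classify its parameterized complexity. Bolte *et al.* [13] show that smooth and polynomial bilevel programs have essentially arbitrary value functions. None of these results determines the size of the front of a linear problem, and we know of no earlier superexponential lower bound for it.

We show that the expected bound $2^{O(N)}$ is false and find the correct order. All results are for optimistic problems with a compact constraint region.

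- The largest number of components of the front is $2^{\Theta(N^2)}$. More precisely, it is $(2p/d)^{\Theta(d\min\{d,q\})}$ for $d\ge40$ variables, $p\ge d$ constraints and $q\ge2$ leader objectives (Theorem 3.3). Thus an enumeration of all vertices, together with all weighted sums, can miss almost every component.
- For fixed $q\ge2$ and $d\ge2q+2$, the exponent of $p$ lies between $(q-1)(\lfloor d/2\rfloor-q)$ and $(q-1)\lfloor d/2\rfloor$ (Theorem 3.4).
- For a fixed number $k\ge2$ of levels, the maximum is $2^{\Theta(N^k)}$ (Theorem 3.5).
- For rational data, the bilevel front can be computed in time $2^{O(N^2)}$ times a polynomial. Under the exponential time hypothesis, the exponent cannot be improved even for deciding whether the front is connected, or whether weighted sums yield all of it (Theorems 4.1 and 4.2).

The idea of the lower bound is the following. A small lower level problem recognizes exponentially many integers. Pareto optimality compares a point with *all* feasible points, so it can apply this one test to each of $q-1$ coordinates. The front is then cut along a grid. For the upper bound, we identify each component by a short list of feasible faces.

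Several tools come from elsewhere. Lexicographic followers that evaluate piecewise linear functions appear in [11]. Repeated folding is familiar from deformed products [9] and neural networks [14]. The reuse of one test under a quantifier, and the growth of exponents with quantifier alternation, go back to work on additive theories [15–17]. Proposition 2.4 is a form of linear quantifier elimination [17]. Theorem 3.1 is in the spirit of Kovalev's bound for complements of convex sets [18].

Section 2 states the problem and collects auxiliary results. Section 3 proves the bounds on the number of components. Section 4 contains the algorithm, the conditional lower bound and two examples. Section 5 concludes.

## 2 Linear bilevel multiobjective programming problem and auxiliary results

We use the model of [6]:

$$
\begin{aligned}
\max_{(x,y)\ge0}\ & F(x,y)=Cx+C'y\\
\text{s.t. }\ & y \text{ is efficient for } \max_{y'\ge0}\{Dy' : A_1x+A_2y'\le b\}.
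\end{aligned}\tag{1}
$$

Here $x\in R^n$, $y\in R^m$ and $b\in R^p$. The leader has $q$ objectives and the follower has $l$. Put $z=(x,y)$, $d=n+m$ and $N=d+p+q$. For rational data, $L$ is the binary input length. The all-ones vector is $e$. We allow constant terms in the objectives, since they only translate the front. Throughout the paper we assume the following.

(A) The constraint region $Z=\{(x,y)\ge0: A_1x+A_2y\le b\}$ is nonempty and compact.

**Definition 2.1** Let $X$ be the feasible region of (1). A vector $v'$ *dominates* $v$ if $v'\ge v$ and $v'\ne v$. The *Pareto set* $P$ consists of those $z\in X$ for which no point of $F(X)$ dominates $F(z)$. The *Pareto front* is $F(P)$. A point of the front is *supported* if it maximizes $\mu^Tv$ over $F(X)$ for some $\mu\ge0$, $\mu\neq0$.

Let $c(d,p,q)$ be the largest number of connected components of the front, over problems with at most $d$ variables, $p$ constraints and $q$ leader objectives. The number $l$ is unrestricted. Define $c^*(d,p,q)$ in the same way for the Pareto set. By continuity of $F$, we have $c\le c^*$.

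The following fact is known [4]. We include its short proof by the duality gap.

**Proposition 2.1** *The set $X$ is a union of faces of $Z$. The number of nonempty faces of $Z$ is at most $\sum_{i\le d}\binom{p+d}{i}\le\min\{2^{p+d},(3(p+d)/d)^d\}$.*

*Proof* A response is efficient if and only if it maximizes $\lambda^TDy$ for some $\lambda>0$ [7]. Given a point of $X$, take such a $\lambda$ and an optimal dual solution $w$. The gap $w^T(b-A_1x)-\lambda^TDy$ is affine and nonnegative on $Z$. Its zero set is a face that contains the given point and, by weak duality, lies in $X$. Finally, every nonempty face is obtained by making at most $d$ inequalities tight. □

**Remark 2.1** With $\lambda\ge0$, $\lambda\ne0$, the same proof covers weakly efficient responses. Our lower bounds have $l=1$. Hence the bounds on components hold for both notions of response.

We will build lower level problems from the following objects.

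**Definition 2.2** A *max-program* has inputs $x$ in a box $\prod_{i=1}^n[0,\bar x_i]$ and *gates*
$$y_j=\max_i \ell_{ji}(x,y_1,\dots,y_{j-1}),\qquad j=1,\dots,m.$$
The finitely many affine functions $\ell_{ji}$ are its *pieces*. The program *computes* every affine combination of its inputs and gates.

**Proposition 2.2** *Consider a max-program with $n$ inputs, $m$ gates and $J$ pieces. After a translation of the gates, its graph is the feasible region of a problem (1) that satisfies (A), has $l=1$ and $p=J+n+1$, and has a unique response to each $x$ in the box. For rational data the construction takes polynomial time.*

*Proof* Let $a\ge1$ bound the absolute values of the coefficients of gates in the pieces, and put $\theta=1/(2+2a)$. The follower minimizes $\sum_j\theta^jy_j$ subject to $y_j\ge\ell_{ji}$ for all $j,i$.

For fixed $x$, a solution of these inequalities is determined by its slacks $\sigma_j=y_j-\max_i\ell_{ji}\ge0$. Replace one positive slack $\sigma_j$ by zero and keep the others. Then $y_j$ decreases by $\sigma_j$. By induction, $y_i$ changes by at most $a(1+a)^{i-j-1}\sigma_j$ for $i>j$. The cost decreases strictly, because
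$$\sum_{i>j}\theta^{i-j}a(1+a)^{i-j-1}\le\frac a{1+a}<1.$$
Repeating this step shows that the vector of gate values is the unique minimizer.

Bounds on the gate values over the box follow recursively and have polynomial length. Translate the gates so that their values are nonnegative. Then add $y\ge0$, the $n$ bounds $x_i\le\bar x_i$, and one bound $e^Ty\le U$ that is valid on the graph. The response is unchanged, and (A) holds. □

Write $\langle t\rangle$ for the distance from $t$ to the nearest integer.

**Proposition 2.3** *For integers $B\ge2$ and $s\ge1$, the function $\langle t\rangle$ on $[0,B^s/2]$ is computed with $2s$ gates and $s(B+1)$ pieces.*

*Proof* For $u\in[0,1]$, let $\tau(u)=\operatorname{dist}(Bu,2\mathbb Z)\in[0,1]$. Then
$$\tau(u)=Bu-2\sum_{i\text{ odd}}(Bu-i)_++2\sum_{i\text{ even}}(Bu-i)_+,$$
where $1\le i\le B-1$. The two sums are convex and have $B+1$ pieces together, so each is one gate. Since $B$ is an integer, the $s$th iterate of $\tau$ is $\operatorname{dist}(B^su,2\mathbb Z)$. At $u=2t/B^s$ this equals $2\langle t\rangle$. □

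A *cell* of a finite family of affine functions is a nonempty set obtained by prescribing the sign ($+$, $0$ or $-$) of each function. Cells are convex and relatively open.

**Proposition 2.4**

(i) *A family of $J$ affine functions on $R^r$ has at most $(2J+1)^r$ cells.*

(ii) *Let $\ell_1,\dots,\ell_H$ be affine functions of $(u,v)$, where $u\in R^d$. Let $\Sigma(v)$ be the set of their sign vectors as $u$ varies. Then $\Sigma(v)$ is constant on each cell of a family of at most $\sum_{i\le d+1}\binom Hi$ affine functions of $v$.*

*Proof* (i) A new hyperplane adds at most two cells for each cell induced on it. The claim follows by induction from $(2J-1)^r+2(2J-1)^{r-1}\le(2J+1)^r$.

(ii) Call $\gamma\in R^H$ a *dependence* if $\phi_\gamma=\sum_i\gamma_i\ell_i$ does not depend on $u$. A nonzero dependence of minimal support has at most $d+1$ nonzero entries, and its support determines it up to scaling. Take one function $\phi_\gamma$ for each minimal support.

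By Motzkin's transposition theorem [19], a sign vector $\sigma$ is absent from $\Sigma(v)$ if and only if some dependence $\gamma$ with all $\gamma_i\sigma_i\ge0$ satisfies
$$\phi_\gamma(v)<0,\qquad\text{or}\qquad \phi_\gamma(v)=0\ \text{ and }\ \gamma_i\sigma_i>0\text{ for some }i.\tag{2}$$
Every dependence is a sum of minimal ones whose nonzero entries agree with it in sign [20]. If the sum satisfies (2), then so does a summand. Hence the signs of the chosen functions at $v$ determine $\Sigma(v)$. □

## 3 Main results

We begin with the upper bound. A Pareto front need not be closed, so we first approximate it from inside by compact sets.

Let $Y=F(X)$, where $X$ is a finite union of polytopes. For $\varepsilon>0$ put
$$Q_\varepsilon=\{v\in R^q:\min_i v_i+\varepsilon e^Tv\ge0\},\qquad E_\varepsilon=Y\setminus(Y-\operatorname{int}Q_\varepsilon).$$
The cone $Q_\varepsilon$ is simplicial, and its interior contains $R^q_+\setminus\{0\}$. Thus $E_\varepsilon$ is a compact subset of the front.

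**Lemma 3.1** *Each point $v$ of the front belongs to $E_\varepsilon$ for all sufficiently small $\varepsilon>0$.*

*Proof* The nonnegative multiples of the points of $Y-v$ form a finite union of polyhedral cones. This closed set meets $R^q_+$ only at $0$. On its unit vectors $u$, the function $\min_i u_i$ is therefore bounded above by a negative constant. Hence the set misses $\operatorname{int}Q_\varepsilon$ for small $\varepsilon$. □

**Theorem 3.1** *Let $X\subset R^d$ be the union of a family $\mathcal G$ of $M$ polytopes that contains all nonempty faces of its members. Let $F:R^d\to R^q$ be linear. Then the Pareto set of $F$ over $X$ has at most $(M+1)^{\min\{d+1,q\}}$ connected components.*

*Proof* Put $\rho=\min\{d,q-1\}$ and $P_\varepsilon=X\cap F^{-1}(E_\varepsilon)\subset P$. Finitely many points from different components of $P$ lie in different components of $P_\varepsilon$ for small $\varepsilon$, by Lemma 3.1. So it suffices to count the components of the compact set $P_\varepsilon$.

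For $H\in\mathcal G$, let $U_H=F(H)-\operatorname{int}Q_\varepsilon$. These sets are open and convex, and $E_\varepsilon=Y\setminus\bigcup_HU_H$.

Let $\Gamma$ be a component of $P_\varepsilon$, and let $v$ be the lexicographic minimum of $F(\Gamma)$. Choose an inclusion-minimal $G\in\mathcal G$ that meets $\Gamma\cap F^{-1}(v)$. The set $G\cap F^{-1}(v)$ is convex and lies in $P_\varepsilon$, so it lies in $\Gamma$. By minimality of $G$, the point $v$ is in the relative interior of $F(G)$. Since $v$ is not dominated, $\dim F(G)\le\rho$.

Let $I=\{H:v\in\operatorname{cl}U_H\}$. We claim that $v$ is the lexicographic *maximum* of
$$F(G)\cap\bigcap_{H\in I}\operatorname{cl}U_H.\tag{3}$$

Suppose that (3) contains a lexicographically larger point $v'$, and put $v_t=v-t(v'-v)$. For all small $t>0$, the point $v_t$ lies in $F(G)$ and outside every $U_H$ with $H\notin I$. It also lies outside $U_H$ for $H\in I$. Otherwise $v$ would lie strictly between a point of $U_H$ and a point of $\operatorname{cl}U_H$, and hence in $U_H$.

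Thus $[v,v_t]\subset E_\varepsilon\cap F(G)$ for some $t>0$. A segment in $G$ joining preimages of its endpoints lies in $P_\varepsilon$, and hence in $\Gamma$. But $v_t$ is lexicographically smaller than $v$. This contradiction proves the claim.

Now apply Helly's theorem in the affine hull of $F(G)$. The convex sets are $F(G)\cap\operatorname{cl}U_H$ for $H\in I$, together with $\{v'\in F(G):v'>_{\rm lex}v\}$. Their intersection is empty, and all but the last contain $v$. So the claim remains true with $I$ replaced by a subset $I'$ of size at most $\rho$.

The pair $(G,I')$ determines $v$, then $G\cap F^{-1}(v)$, and then $\Gamma$. There are at most $M\sum_{i\le\rho}\binom Mi\le(M+1)^{\rho+1}$ such pairs. □

We turn to the lower bound. Let $q\ge2$ and $r=q-1$. Introduce coordinates $(\xi,h)\in R^r\times R$ in the objective space by
$$F_0=h-\frac1q\sum_{a=1}^r\xi_a,\qquad F_a=F_0+\xi_a\quad(a=1,\dots,r).\tag{4}$$
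The inverse map is $\xi_a=F_a-F_0$, $h=e^TF/q$. Increasing $h$ increases all objectives equally.

Fix an integer $T\ge1$, and put $\eta=1/(4q)$ and $\delta(\xi)=\min_a\langle\xi_a\rangle$. The integer grid divides $[0,T]^r$ into $T^r$ closed unit cubes. For a set $S$ of these cubes, define
$$\psi_S(\xi)=\begin{cases}\max\{0,\eta-\delta(\xi)\}&\text{on the cubes in }S,\\ \eta&\text{on the other cubes.}\end{cases}$$
Both expressions equal $\eta$ on the boundary of every cube.

**Lemma 3.2** *Let $\xi$ and $h$ be affine functions on a feasible region, and let the objectives be (4). Suppose that $\xi$ has range $[0,T]^r$, and that for each value of $\xi$ the maximum of $h$ is attained and equals $\psi_S(\xi)$.*

(i) *The front has at least $|S|+1$ components. At least $|S|$ of them contain no supported point.*

(ii) *If $S=\emptyset$, the front is a parallelotope and all its points are supported.*

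*Proof* The front lies in the graph of $\psi_S$. Every attainable point with $h=\eta$ maximizes $e^TF$, so it is a supported point of the front. This proves (ii).

For (i), fix a cube $i+[0,1]^r$ in $S$ and put $O_i=i+(\eta,1-\eta)^r$. We make three observations.

First, the centre of the cube, with $h=0$, belongs to the front. Suppose that an attainable point improves on it by a vector $\Delta\ge0$. Then $e^T\Delta\le q\eta=1/4$, so each $\xi_a$ changes by $|\Delta_a-\Delta_0|\le1/4$. The new point lies over the same cube and has $\delta\ge1/4>\eta$. Hence it has $h\le0$, which forces $\Delta=0$.

Second, no point of the front lies over the boundary of $O_i$. There $\delta=\eta$ and $h\le0$. Move one coordinate of $\xi$ by $\pm\eta$ to an integer, and raise $h$ to $\eta$. The resulting point is attainable. The move in $\xi$ changes each objective by at most $\eta(1-1/q)$, so all objectives increase strictly.

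Third, no point of the front over $O_i$ is supported. Such a point has the form $(\xi,0)$. Since $\psi_S=\eta$ at the corners of the cube, $(\xi,\eta)$ is a convex combination of attainable points, and it is better in every objective.

By the first two observations, the part of the front over $O_i$ is nonempty and is both open and closed in the front. These parts are disjoint, and none contains the point $(0,\eta)$ of the front. □

The next theorem shows that a small bilevel problem produces $\psi_S$ with $S$ equal to the whole grid.

**Theorem 3.2** *Let $q\ge2$, $B\ge2$ and $s\ge1$ be integers. There is a problem (1) with $2s+2q$ variables, at most $s(B+1)+4q$ constraints and $q$ leader objectives whose front has at least*
$$\lfloor B^s/2\rfloor^{\,q-1}$$
*components that contain no supported point. The follower has one objective and a unique response. The data are rational, and their length is polynomial in $s$, $B$ and $q$.*

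*Proof* Put $T=\lfloor B^s/2\rfloor$. The leader chooses $t\in[0,T]$ and $\xi\in[0,T]^r$. A max-program computes $g=\langle t\rangle$ by Proposition 2.3, then the $r$ gates $|\xi_a-t|$, and finally the gate
$$h=\max\{0,\ \eta-|\xi_1-t|-g,\ \dots,\ \eta-|\xi_r-t|-g\}.\tag{5}$$
It has $q$ inputs, $2s+q$ gates and $s(B+1)+3r+1$ pieces. Apply Proposition 2.2, and give the leader the objectives (4).

The pair $(t,g)$ has the following property:
$$g\ge\langle t\rangle\text{ always, and each integer in }[0,T]\text{ is a value of }t\text{ with }g=0.\tag{6}$$
By (6), we have $|\xi_a-t|+g\ge\langle\xi_a\rangle$, and equality is attained when $t$ is an integer nearest to $\xi_a$. For fixed $\xi$, the maximum of $h$ is therefore $\max\{0,\eta-\delta(\xi)\}$. Lemma 3.2 applies with $S$ consisting of all $T^r$ cubes. □

Theorems 3.1 and 3.2 give our main result.

**Theorem 3.3** *Let $p\ge d\ge40$, $q\ge2$ and $s=\lfloor d/20\rfloor$. Then*
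$$(2p/d)^{\,s(\min\{q,s\}-1)}\le c(d,p,q)\le c^*(d,p,q)\le(2p/d)^{\,3d\min\{q,d+1\}}.$$
*Thus both maxima are $(2p/d)^{\Theta(d\min\{d,q\})}$, with absolute constants. Over all problems with $d+p+q\le N$, both maxima are $2^{\Theta(N^2)}$ as $N\to\infty$.*

*Proof* By Proposition 2.1, the number $M$ of feasible faces satisfies
$$M+1\le(6p/d)^d+1\le(2p/d)^{3d}.$$
Theorem 3.1 gives the upper bound.

For the lower bound, apply Theorem 3.2 with $\min\{q,s\}$ objectives and $B=\lfloor p/(2s)\rfloor-1\ge8p/d$. There are at most $4s\le d$ variables and at most $p/2+4s\le p$ constraints. Moreover, $\lfloor B^s/2\rfloor\ge(B/4)^s\ge(2p/d)^s$.

In the last assertion, the upper bound follows from Theorem 3.1 and $M\le2^N$. For the lower bound, take $d=p=q=\lfloor N/3\rfloor$. □

**Corollary 3.1** *For every large $N$ there is a problem (1) with $d+p+q\le N$ and the following properties.*

(i) *Its front has $2^{\Omega(N^2)}$ components that contain neither a supported point nor the image of a vertex of $Z$.*

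(ii) *Writing the front as a union of convex sets, or of fronts of single-level multiobjective linear programs, requires $2^{\Omega(N^2)}$ sets.*

(iii) *Every mixed binary linear system that projects onto the front has $\Omega(N^2)$ binary variables.*

*Proof* Take the problem used in Theorem 3.3. It has at most $2^N$ vertices, which gives (i). The sets in (ii) are connected [7]. A system with $j$ binary variables projects onto a union of at most $2^j$ convex sets. □

**Remark 3.1** One leader variable suffices if the response need not be unique. Suppose that $T=\lfloor B^s/(2r)\rfloor-1\ge1$, and let the leader choose only $t\in[0,r(T+1)]$. Put
$$o_a=1+(a-1)(T+1),\qquad \ell_0=0,\qquad \ell_a=\ell_{a-1}+t-o_a+\tfrac12 .$$
Compute $\langle t\rangle$ and, with one further gate, all the functions $\sigma_a=\max_j\ell_j-\ell_a$. Add follower variables $\xi\in[0,T]^r$ and $h$, with zero cost, subject to
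$$h+\kappa\langle t\rangle\le\sigma_0,\qquad h+\kappa\langle t\rangle\le\eta-|\xi_a-t+o_a|+R\sigma_a\quad(a=1,\dots,r).$$
Take $R$ large, and let $\kappa$ be a Lipschitz constant in $t$ of the right-hand sides. Bound $h$ below by a sufficiently negative constant and translate it. These constraints can always be met, so the gates retain their values.

Rounding $t$ to a nearest integer does not lower the bound on $h$. At $t=0$ the bound is $0$. At an integer $t\in[o_a,o_a+T]$ we have $\sigma_a=0$ and $\sigma_j\ge1/2$ for $j\ne a$, so the bound is $\eta-|\xi_a-(t-o_a)|$. Lemma 3.2 gives at least $T^r$ components. With $B=2$ and $r=s$, the bound $2^{\Omega(N^2)}$ therefore holds for $n=l=1$.

**Remark 3.2** The order $2^{\Theta(N^2)}$ also holds for bounded multiobjective mixed binary linear programs. Theorem 3.1 applies to them with $M=2^{O(N)}$. Conversely, the graph of a max-program can be modelled with one binary variable and a constant number of constraints per piece.

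For fixed $d$ and $q$, we can locate the exponent more precisely. We use two published results.

- In fixed dimension $d$, a polytope with $J$ facets has $O(J^{\lfloor d/2\rfloor})$ complete flags of faces. This is the dual form of the upper bound theorem for flag numbers [21].
- For fixed $r$, the upper envelope of $J$ simplices of dimension $r$ in general position in $R^{r+1}$ has $O(J^r\alpha(J))$ facets [22]. A facet is a maximal connected $r$-dimensional part of the envelope within one simplex, and $\alpha$ is the inverse Ackermann function.

**Theorem 3.4** *Fix $q\ge2$ and $d\ge2q+2$. As $p\to\infty$,*
$$c(d,p,q)=\Omega\big(p^{(q-1)(\lfloor d/2\rfloor-q)}\big)\quad\text{and}\quad c(d,p,q)=O\big(p^{(q-1)\lfloor d/2\rfloor}\alpha(p)\big).$$

*Proof* The lower bound is Theorem 3.2 with $s=\lfloor d/2\rfloor-q$ and $B=\lfloor(p-4q)/s\rfloor-1$.

For the upper bound, by Lemma 3.1 it suffices to count the components of $E_\varepsilon$ uniformly in $\varepsilon$. The barycentric subdivision of $Z$ shows that $Y$ is a union of $J=O(p^{\lfloor d/2\rfloor})$ polytopes $Y_j$, each with at most $d+1$ vertices.

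Use the coordinates (4) and the maximum norm. Each $Y_j-Q_\varepsilon$ is the hypograph of a concave function $f_j:R^r\to R$ with $O(1)$ affine pieces. Put $f=\max_jf_j$. Then
$$E_\varepsilon=\{(\xi,h)\in Y:h\ge f(\xi)\}=\{(\xi,h)\in Y:h=f(\xi)\}.$$
Hence $E_\varepsilon$ projects homeomorphically onto a compact set $W\subset R^r$. By the proof of Theorem 3.1, $W$ has finitely many components. Choose disjoint open neighbourhoods of them, and let $O$ be their union. By compactness, there is a $\gamma>0$ such that
$$\operatorname{dist}((\xi,h),Y)\le3\gamma\ \text{ and }\ h\ge f(\xi)-\gamma\quad\Longrightarrow\quad\xi\in O.\tag{7}$$

Triangulate the upper boundary of each $Y_j+[-2\gamma,2\gamma]^q$, and call these simplices red. Triangulate the graph of each $f_j$ over a large cube whose interior contains the projections of all red simplices, and call these simplices blue. There are $O(J)$ simplices in total, all nonvertical and of dimension $r$. Near each point of $W$, the red envelope exceeds $f+\gamma$.

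Enlarge each simplex slightly, and perturb the family into general position. The changes can be made so small that:

- the projection of each simplex still contains its original projection;
- the blue envelope is within $\gamma/2$ of $f$ over all red projections;
- the red simplices stay within $3\gamma$ of $Y$, and their heights change by less than $\gamma/2$.

By (7), every red facet of the upper envelope projects into $O$. Being connected, it projects into just one of the chosen neighbourhoods. Each neighbourhood receives at least one red facet, since red lies strictly above blue near $W$. So $W$ has $O(J^r\alpha(J))$ components. □

We now show that each further level contributes another factor $N$ to the exponent.

In a *$k$-level problem*, the variables of a polytope $Z$ as in (A) are divided into blocks $z^k,\dots,z^1$, and each level has a vector of linear objectives. Put $X_0=Z$. Let $X_j$ consist of those $z\in X_{j-1}$ that are not dominated, for the objectives of level $j$, by a point of $X_{j-1}$ with the same blocks $z^k,\dots,z^{j+1}$. The Pareto set is $X_k$, and the front is its image under the objectives of level $k$. For $k=2$ this is (1). In the next theorem, $N$ bounds the total number of variables, constraints and objectives of all levels.

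**Theorem 3.5** *Fix $k\ge2$. The largest number of components of the Pareto set of a $k$-level problem is $2^{\Theta(N^k)}$, and the same holds for the front. The lower bound holds with a single objective at every level below the top.*

*Proof* By Proposition 2.1, $X_1$ is a union of cells of $H_1\le N$ affine functions. Suppose that $X_{j-1}$ is a union of cells of $H_{j-1}$ functions.

Apply Proposition 2.4(ii) with $v=z$ and with $u$ the lowest $j$ blocks of a competing point. Use the $H_{j-1}$ functions evaluated at the competitor, together with the differences of the objectives of level $j$. The set $\Sigma(z)$ determines whether $z$ is dominated. Hence $X_j$ is a union of cells of
$$H_j\le H_{j-1}+\sum_{i\le N+1}\binom{H_{j-1}+N}{i}$$
functions. This gives $H_2=2^{O(N)}$, and then $H_j=2^{O(N^{j-1})}$. By Proposition 2.4(i), $X_k$ is a union of $2^{O(N^k)}$ convex sets.

For the lower bound, let $s\ge2$ and $T_1=2^{s-1}$. Level 2 owns $t_1\in[0,T_1]$, and $g_1=\langle t_1\rangle$. For $j=2,\dots,k-1$, level $j+1$ owns a vector $u^j\in[0,T_{j-1}]^s$, and we put
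$$T_j=T_{j-1}^s,\qquad t_j=\sum_{a=1}^sT_{j-1}^{a-1}u^j_a,$$
$$f_j=\max_a\big(\tfrac12-|u^j_a-t_{j-1}-\tfrac12|\big)-g_{j-1},\qquad g_j=T_jf_j.$$
Level $j$ maximizes $f_j$ for $2\le j\le k-1$. Level $k$ also owns $\xi\in[0,T_{k-1}]^s$. Its $q=s+1$ objectives are given by (4) and (5), with $(t,g)=(t_{k-1},g_{k-1})$. Level 1 evaluates all these functions by Propositions 2.2 and 2.3. The total size is $N=O(ks)$.

We claim that, for $j\le k-1$, the set $X_j$ restricts only the inputs $t_1,u^2,\dots,u^j$, and that $(t_j,g_j)$ satisfies (6) on $X_j$ with $T=T_j$. This is clear for $j=1$.

Assume the claim for $j-1$. Consider a point of $X_{j-1}$, and let $i$ be an integer nearest to $t_{j-1}$. For every real $u$,
$$\tfrac12-|u-t_{j-1}-\tfrac12|-g_{j-1}\le\tfrac12-|u-i-\tfrac12|\le\langle u\rangle.$$
For $u\in[0,T_{j-1}]$, equality is attained with $t_{j-1}=\lfloor u\rfloor$ and $g_{j-1}=0$. Hence $X_j$ consists of the points of $X_{j-1}$ with $f_j=\max_a\langle u^j_a\rangle$, and every value of $u^j$ occurs in $X_j$.

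On $X_j$ we therefore have $\langle t_j\rangle\le\sum_aT_{j-1}^{a-1}\langle u_a^j\rangle\le g_j$. Every integer in $[0,T_j]$ is the value of $t_j$ at an integer vector $u^j$, and there $g_j=0$. This proves the claim.

The last paragraph of the proof of Theorem 3.2 uses only (6). It now gives at least $T_{k-1}^s=2^{(s-1)s^{k-1}}$ components. □

## 4 Algorithm and complexity results

We return to problem (1), now with rational data. The following algorithm computes the whole front by linear algebra and linear programming.

**Cell algorithm**

Step 0. List the nonempty faces of $Z$ by making at most $d$ inequalities tight. Test one relative interior point of each face for lower level efficiency. Let $\mathcal G$ be the family of faces that pass.

Step 1. Take the $p+d$ affine functions defining $Z$ and the $q$ functions $F_i(z)-v_i$. Eliminate $z$ as in Proposition 2.4(ii), obtaining a family $\mathcal H$ of affine functions of $v$.

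Step 2. List the cells of $\mathcal H$ in the space $F(R^d)$. To do so, add the functions one at a time and test the three extensions of each sign vector. Choose a point $v_\Gamma$ in each cell $\Gamma$.

Step 3. Retain $\Gamma$ if and only if
$$\max_{G\in\mathcal G}\ \max\{e^T(F(z)-v_\Gamma):z\in G,\ F(z)\ge v_\Gamma\}=0,$$
where an infeasible program has value $-\infty$. Output $\mathcal G$ and the retained cells.

**Theorem 4.1** *The retained cells partition the front. The Pareto set is the union of the sets $G\cap F^{-1}(\Gamma)$, with $G\in\mathcal G$ and $\Gamma$ retained. The running time is*
$$(2N/d)^{O(d\min\{d,q\})}L^{O(1)}\le2^{O(N^2)}L^{O(1)}.$$
*Within the same bound, one can count the components of the front and decide whether all its points are supported.*

*Proof* By Proposition 2.1, Step 0 finds exactly the feasible faces. The signs of the functions in Step 1 determine whether $z\in X$ and how $F(z)$ compares with $v$. Hence $\Sigma(v)$ determines whether $v$ belongs to the front. By Proposition 2.4(ii), the front is a union of cells, and Step 3 tests one point of each.

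Both $|\mathcal G|$ and $|\mathcal H|$ are at most $\Lambda=(3N/(d+1))^{d+1}$. At each stage of Step 2 there are at most $(2\Lambda+1)^{\min\{d,q\}}$ cells. Each test, including those with strict inequalities, takes time polynomial in $\Lambda$ and $L$ [19]. This proves the time bound.

Join two retained cells if one lies in the closure of the other, which can be read from their sign vectors. The components of this graph correspond to those of the front. A retained cell is relatively open and convex, so all its points are supported if and only if $v_\Gamma$ is. This last condition is a linear feasibility problem in $\mu$, with one inequality for each feasible vertex. □

For $p\ge d\ge40$ and $2\le q\le p$, Theorem 3.3 shows that the exponent is optimal, up to a constant factor, among algorithms that list the front as a union of connected sets. We next show that this cost is not due only to the length of the output.

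The exponential time hypothesis (ETH), combined with the sparsification lemma [23], gives a constant $\gamma_0>0$ with the following property. Satisfiability of 3-CNF formulas with at most $\nu$ variables and at most $\nu$ clauses cannot be decided in time $O(2^{\gamma_0\nu})$.

**Theorem 4.2** *Assume ETH. Consider either of the questions "is the front connected?" and "is every point of the front supported?". There is a constant $\gamma>0$ such that the following hold.*

(i) *The question cannot be decided in time $2^{\gamma N^2}L^{O(1)}$.*

(ii) *For every sufficiently large fixed $d$ and every $2\le q\le d$, it cannot be decided in time $O(L^{\gamma dq})$ on problems with at most $d$ variables and $q$ leader objectives.*

*Both statements hold for a scalar follower with a unique response, and under the promise that the front is either a parallelotope or disconnected.*

*Proof* Let $1\le r\le s$ and $\beta\ge1$ be integers, and put $B=2^\beta$ and $T=B^s$. Take a 3-CNF formula with at most $rs\beta$ variables and at most $rs\beta$ clauses.

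Index the Boolean variables by triples $(a,j,b)$. A vector $i\in\{0,\dots,T-1\}^r$ encodes the assignment in which $(a,j,b)$ is bit $b$ of the $j$th base-$B$ digit of $i_a$. Let $S$ be the set of cubes $i+[0,1]^r$ whose assignments satisfy the formula. We construct a problem that realizes $\psi_S$.

Repeat clauses if necessary, and index them by pairs $(u_4,u_5)$ with $0\le u_4<r$ and $0\le u_5<s\beta$. Let $u_1,u_2,u_3\in\{0,\dots,T-1\}$. For $\iota=1,2,3$, let $(a_\iota,j_\iota,b_\iota)$ be the variable in the $\iota$th literal of clause $(u_4,u_5)$. Let $\lambda_\iota\in\{0,1\}$ be the truth value of this literal when $i_{a_\iota}=u_\iota$. For integer $u$, define
$$\Phi(\xi,u)=\max_{\iota=1,2,3}\ \max\{\lambda_\iota,\ u_\iota-\xi_{a_\iota},\ \xi_{a_\iota}-u_\iota-1\}.\tag{8}$$

We first build a max-program that agrees with (8) for integer $u$. It uses two operations.

(a) A continuous function of one variable with $J$ affine pieces is a difference of two convex functions with at most $J$ pieces each. It costs two gates and at most $2J$ pieces.

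(b) Suppose that $v_0,\dots,v_{J-1}\in[0,T]$ and an integer $w\in[0,J-1]$ have been computed. Then the gate $w_2=\max_{0\le i<J}(2iw-i^2)$ equals $w^2$, and
$$v_w=\max_{0\le i<J}\{v_i-T(w_2-2iw+i^2)\}.$$
Thus selecting $v_w$ costs two gates and $2J$ pieces.

Compute the $r$ indicators $\max\{0,1-|u_4-i|\}$. For each fixed value of $u_5$, the indices $a_\iota,j_\iota,b_\iota$ and the negation bit $\omega_\iota$ of each literal are linear combinations of these indicators. Twelve uses of (b), with index $u_5$, therefore give the data of the clause.

On the integers in $[0,T-1]$, the leading base-$B$ digit agrees with a continuous function having at most $2B$ affine pieces. Compute it by (a), subtract its contribution, and repeat. This gives all $s$ digits of $u_\iota$. Select digit $j_\iota$ and the coordinate $\xi_{a_\iota}$ by (b).

The value $\lambda_\iota$ is a function of the single integer $\text{digit}+B(b_\iota+\beta\omega_\iota)$, which is less than $2\beta B$. So (a) computes it. One further gate gives (8).

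Now let $u$ range over the real box spanned by its integer values. Let $\kappa$ be a Lipschitz constant of the program in $u$, for the $\ell_1$ norm, obtained gate by gate. Put
$$\Phi'=\Phi+\kappa\sum_{\iota=1}^5\langle u_\iota\rangle.$$
All $u_\iota$ lie in $[0,T]$, so Proposition 2.3 with $s+1$ stages computes the added terms. Rounding $u$ to a nearest integer vector does not increase $\Phi'$. Hence $\min_u\Phi'$ equals the minimum of (8) over integer $u$.

Let the leader choose $t$, $\xi$ and $u$. Define $h$ by (5), with $g=\langle t\rangle$ and with the additional piece $\eta-\Phi'$. Consider $\xi\in i+[0,1]^r$.

- If $i$ violates a clause, choose that clause and $u_\iota=i_{a_\iota}$. Then $\Phi=0$, so the maximum of $h$ is $\eta$.
- If $i$ satisfies the formula, then $\Phi\ge\delta(\xi)$ for every integer $u$. Indeed, if $u_\iota=i_{a_\iota}$ for all three literals, some $\lambda_\iota$ equals $1$. If $u_\iota\ne i_{a_\iota}$ for some $\iota$, the distance from $\xi_{a_\iota}$ to $[u_\iota,u_\iota+1]$ is at least $\langle\xi_{a_\iota}\rangle$. So the maximum of $h$ is $\max\{0,\eta-\delta(\xi)\}$.

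Thus the maximum of $h$ is $\psi_S$. Apply Proposition 2.2 and Lemma 3.2. If the formula is unsatisfiable, the front is a parallelotope of supported points. Otherwise the front is disconnected and has unsupported points.

For an absolute constant $c_0$, the problem has $r+1$ leader objectives, at most $c_0s$ variables and at most $c_0s\beta B$ constraints. All coefficients, including $\kappa$, have length polynomial in $s$ and $\beta$. The input length and the construction time are at most $(sB)^{c_0}$.

For (i), take $\beta=1$ and $r=s=\lceil\sqrt\nu\,\rceil$. Then $N=O(\sqrt\nu)$ and $L=\nu^{O(1)}$. For small $\gamma$, the assumed algorithm contradicts ETH.

For (ii), take $s=\lfloor d/c_0\rfloor$, $r=\min\{q-1,s\}$ and $\beta=\lceil\nu/(rs)\rceil$. For large $d$ we have $rs\ge dq/c_1$, with $c_1$ absolute. For fixed $d$, the input length and the construction time are $O(2^{c_0\nu/(rs)})$. The assumed algorithm takes time $O(2^{c_0c_1\gamma\nu})$. Both times are $O(2^{\gamma_0\nu})$ when $d$ is large and $\gamma$ is small, again a contradiction. □

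Two examples illustrate Theorem 3.2.

**Example 1** Take $q=3$, $B=4$ and $s=1$. The leader chooses $(t,\xi_1,\xi_2)\in[0,2]^3$. The follower minimizes $\sum_j4^{-j}y_j$ over $y\ge0$ subject to
$$
\begin{aligned}
&y_1\ge2t-1,\qquad y_1\ge4t-4,\qquad y_2\ge2t-2,\\
&y_3\ge|\xi_1-t|,\qquad y_4\ge|\xi_2-t|,\qquad e^Ty\le11,\\
&y_5\ge\tfrac1{12}-y_j-(t-y_1+y_2)\qquad(j=3,4).
\end{aligned}
$$
At the response, $t-y_1+y_2=\langle t\rangle$. The leader's objectives are (4) with $h=y_5$. The centres of the four unit squares give the Pareto values
$$\left(-\tfrac13,\tfrac16,\tfrac16\right),\quad\left(-\tfrac23,-\tfrac16,\tfrac56\right),\quad\left(-\tfrac23,\tfrac56,-\tfrac16\right),\quad\left(-1,\tfrac12,\tfrac12\right).$$
They lie in four different components, and no weighted sum attains its maximum in any of these components.

**Example 2** Take $B=2$ and $s=q$. Table 1 compares the bounds of Proposition 2.1 and Theorem 3.2.

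**Table 1** Faces of the constraint region and components of the front

| Leader objectives | Variables | Constraints, at most | Faces, at most | Components, at least |
|---|---|---|---|---|
| 20 | 80 | 140 | $2^{220}$ | $2^{361}$ |
| 50 | 200 | 350 | $2^{550}$ | $2^{2401}$ |
| 100 | 400 | 700 | $2^{1100}$ | $2^{9801}$ |

## 5 Conclusion

For optimistic linear bilevel multiobjective problems with a compact constraint region, the Pareto front has $2^{\Theta(N^2)}$ components in the worst case. An exact reformulation, whether by a penalty or by binary variables, has the same front. The front can still be computed by finitely many linear programs, but the running time has a quadratic exponent. This is unavoidable for an explicit description and, under ETH, even for deciding whether weighted sums suffice.

We have not determined the constants in these exponents. The gap $q(q-1)$ in Theorem 3.4 also remains open, as does the joint dependence on $d$, $p$ and $q$ when $p$ is much smaller than $d$.
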